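# Linear-time generation of binary data with unequal probabilities and negative exchangeable correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation studies often call for binary vectors with given marginal probabilities and a common correlation $\rho$. Jiang, Song, Hou and Zhao (2020) showed that a non-negative $\rho$ is feasible exactly when the pairwise Prentice constraints hold, and gave a linear-time generator. We extend their theorem to negative $\rho$, where these constraints and positive semidefiniteness together are no longer sufficient. For arbitrary marginal probabilities and any $\varepsilon>0$, we generate data with exactly the specified moments whenever $(1+\varepsilon)\rho$ is feasible. The running time is linear in the dimension $m$, plus a term depending only on $\varepsilon$. In two regimes we locate the end of the range explicitly. When the extreme probabilities are sufficiently close to 0 or 1, in a sense we specify, the Prentice constraints remain necessary and sufficient. When the probabilities range over $[p_0,1-p_0]$, the most negative correlation that is always feasible is $-1/\{m-1+[4p_0(1-p_0)]^{-1}+O(1/m)\}$.

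## 1 Introduction

Clustered binary responses occur in clinical trials, surveys and genetic studies. They are often modeled with one correlation shared by all pairs and with probabilities that vary between responses. The correlation is negative when responses compete, as with littermates sharing food or units selected under a quota. To evaluate a method in such settings, one needs to know which correlations are possible and how to simulate them.

Several general generators accept negative correlations. Linear programming and related polyhedral methods reach every feasible specification, but their worst-case size is exponential in $m$ (Lee 1993; Fontana and Semeraro 2018; Wong and Ben Chaouch 2026). Emrich and Piedmonte (1991) dichotomize a normal vector, and Qaqish (2003) uses conditional probabilities that are linear in the earlier responses. These two methods scale to larger $m$ but lose part of the range (Chaganty and Joe 2006; Preisser and Qaqish 2014). In our problem they cover asymptotically at most the fractions $2/\pi$ and $1/2$ of the negative range (Section 3.1). Oman (2009) rescales each correlation by a pairwise bound, so unequal probabilities lead to unequal correlations. With equal probabilities, it suffices to draw the number of ones and place them at random; Cossette et al. (2026) give a recent family of this kind.

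The closest work is Jiang et al. (2020), which extends the linear-time method of Lunn and Davies (1998) to unequal probabilities. Their Theorems 2.1 and 2.2 settle the exchangeable structure for $\rho\ge0$. They name negative correlation as a limitation of their approach.

In this paper we treat the negative half of the range with four algorithms, all of which reproduce the specified moments exactly. The first is a one-pass generator that serves as a building block. The second reaches the Prentice bound itself when some outcomes are rare. The third reaches the worst-case endpoint in high dimension, including its sharp second-order constant. The fourth applies to all marginal probabilities and comes within any prescribed factor of the true endpoint. To our knowledge, no earlier method with polynomial running time has this last guarantee.

## 2 Models and algorithms

Let $m\ge2$, $X_j\sim Bern(p_j)$ with $0<p_j<1$, and $q_j=1-p_j$. Put $\sigma_j=\sqrt{p_jq_j}$ and $a_j=\sqrt{p_j/q_j}$. The standardized variable $Z_j=(X_j-p_j)/\sigma_j$ takes the values $-a_j$ and $1/a_j$. We write $\rho=-t$ with $t>0$.

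To *draw a two-valued variable with mean $w$* is to use the unique law on its two values with that mean. Every draw uses fresh randomness. Arithmetic, square roots, logarithms, rounding and uniform random numbers have unit cost.

### 2.1 Natural restrictions and the main result

The feasible values of $\rho$ form a closed interval containing 0, because the moment conditions are linear in the joint law and in $\rho$. By Jiang et al. (2020), its upper endpoint is $\min_j a_j/\max_j a_j$. Denote its lower endpoint by $-t^*=-t^*(\boldsymbol p)$.

The variance of $\sum_jZ_j$ is $m\{1-(m-1)t\}$. The outcomes $(1,1)$ and $(0,0)$ of a pair have probabilities $\sigma_i\sigma_j(a_ia_j-t)$ and $\sigma_i\sigma_j\{(a_ia_j)^{-1}-t\}$. All three quantities are non-negative, so
$$
\frac1{t^*}\ge\max\{m-1,\kappa\},\qquad \kappa=\max_{i\ne j}\max\{a_ia_j,(a_ia_j)^{-1}\}. \tag{1}
$$
The condition $t\le1/\kappa$ is the lower constraint of Prentice (1988). We also use $\bar\kappa=\max_j\max\{a_j^2,a_j^{-2}\}\ge\kappa$.

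**Theorem 2.1.**

(a) *If $\kappa^2\ge42m\bar\kappa$, then $t^*=1/\kappa$, so the Prentice constraints are necessary and sufficient for $\rho$ of either sign. For all $\boldsymbol p$, we have $1/t^*\le\max\{\kappa+9,50m\}$.*

(b) *For fixed $0<p_0<1/2$, as $m\to\infty$,*
$$
\sup_{\boldsymbol p\in[p_0,1-p_0]^m}\frac1{t^*(\boldsymbol p)}=m-1+\frac1{4p_0(1-p_0)}+O(1/m).
$$

(c) *Given any $\boldsymbol p$, $t$ and $0<\varepsilon\le1/2$, Algorithm 4 either generates data with marginal probabilities $\boldsymbol p$ and correlation exactly $-t$, or correctly reports that $(1+\varepsilon)t>t^*$. It runs in time $O(m)+2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$.*

*The upper bounds on $1/t^*$ in (a) and (b) are achieved by generators with running time $O(m)$.*

The three parts are proved in Sections 2.4, 2.5 and 2.6. Running times are verified in Section 3.2.

### 2.2 A common scale and three reductions

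Conditioning changes the marginal probabilities, so we work with a slightly more general problem. An *instance* is a list of positive *endpoints* $(\ell_j,u_j)$. A *solution* consists of random variables with
$$
Y_j\in\{-\ell_j,u_j\},\qquad EY_j=0,\qquad EY_iY_j=-1\quad(i\ne j).
$$
Our problem is the instance $\ell_j=a_j/\sqrt t$, $u_j=1/(a_j\sqrt t)$, with $Y_j=Z_j/\sqrt t$. For any instance define
$$
e_j=\min\{\ell_j,u_j\},\quad f_j=\max\{\ell_j,u_j\},\quad \lambda_j=\frac1{\ell_ju_j},\quad \Lambda=\sum_j\lambda_j,\quad \tau=\frac1{\min_je_j}.
$$
Then $EY_j^2=1/\lambda_j$. In our problem $\lambda_j=t$ and $\tau^2=t\bar\kappa$.

Let $s_j=1$ if $u_j\ge\ell_j$, and $s_j=-1$ otherwise. Call $s_jf_j$ the *rare value* of $Y_j$, and let $A_j$ be the event that it occurs. With $g_j=1/(e_j+f_j)$, we have $Y_j=s_j(1_{A_j}/g_j-e_j)$. The moment conditions are therefore equivalent to
$$
P(A_j)=\pi_j:=g_je_j,\qquad P(A_i\cap A_j)=\pi_{ij}:=g_ig_j(e_ie_j-s_is_j). \tag{2}
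$$
The Prentice constraints read $\ell_i\ell_j\ge1$ and $u_iu_j\ge1$ for $i\neq j$.

**Lemma 2.2 (enlarging).** *A solution of an instance yields a solution of any instance whose endpoints are all at least as large.*

*Proof.* Given the solution $Y$, draw the new variables independently with means $Y_j$. Means and mixed moments are preserved. ∎

In particular, a generator for $t$ gives one for every smaller $t$. The next lemma uses the linear predictor behind the method of Qaqish (2003).

**Lemma 2.3 (conditioning).** *Let $(Y_j)_{j\in I}$ solve the instance restricted to $I$, and suppose $H=\sum_{j\in I}\lambda_j/(1+\lambda_j)<1$. Put*
$$
W=-\frac1{1-H}\sum_{j\in I}\frac{\lambda_jY_j}{1+\lambda_j}.
$$
*Then $EW=0$, $EWY_i=-1$ for $i\in I$, and $EW^2=H/(1-H)$. Suppose that, given $(Y_j)_{j\in I}$, the other variables have means $W$ and pairwise covariances $-c$, where $Ec=1/(1-H)$. Then the whole vector is a solution.*

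*Proof.* Clearly $EW=0$. For $i\in I$,
$$
-(1-H)EWY_i=\frac1{1+\lambda_i}-\Big(H-\frac{\lambda_i}{1+\lambda_i}\Big)=1-H.
$$
Multiplying the definition of $W$ by $W$ now gives $EW^2=H/(1-H)$. For distinct $j,k\notin I$, we get $EY_iY_j=EY_iW=-1$ and $EY_jY_k=EW^2-Ec=-1$. ∎

When $c>0$, the other variables can be taken as $W+\sqrt c\,Y_j'$, where $Y'$ solves the *reduced instance* with endpoints $(\ell_j+W)/\sqrt c$ and $(u_j-W)/\sqrt c$. Except in the next lemma, we use the constant $c=1/(1-H)$.

**Lemma 2.4 (peeling).** *Suppose the Prentice constraints hold, $e_j\ge\min\{1,e_i\}$ for all $j$, and $\beta=\lambda_i\max\{1,e_i^2\}<1/2$. Draw $Y_i$ with mean 0. If its rare value occurs, independent draws complete a solution. Otherwise it remains to solve a reduced instance in which each endpoint has been multiplied by a factor in $[1-2\beta,(1-2\beta)^{-1}]$.*

*Proof.* By symmetry let $e_i=\ell_i$. Apply Lemma 2.3 with $I=\{i\}$, so that $W=-\lambda_iY_i$ and we need $Ec=1+\lambda_i$.

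If $Y_i=u_i$, then $W=-1/\ell_i\ge-\ell_j$. We draw the other variables independently with mean $W$, so $c=0$.

The other outcome has probability $1/(1+e_i^2\lambda_i)$, and there we take $c=(1+\lambda_i)(1+e_i^2\lambda_i)\in[1,(1+\beta)^2]$. Now $W=e_i\lambda_i$ is at most $\beta$ times any remaining endpoint. The factors thus lie between $(1-\beta)/(1+\beta)$ and $1+\beta$. ∎

### 2.3 Probabilities away from 0 and 1

One could apply Lemma 2.3 to one variable after another, but the linear predictor may leave the interval of admissible means. We replace it by a martingale that moves less as it approaches the ends of an interval $[-\alpha,\alpha]$. Martingale updates of probabilities are familiar in survey sampling (Deville and Tillé 1998; Bondesson and Thorburn 2008). Here we add occasional jumps to $\pm\alpha$. These make the variance of the martingale obey a scalar recursion, so the covariances can be matched exactly.

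---

**Algorithm 1.** One-pass generation.

**Input:** An instance, with $L=1/\tau$. **Output:** A solution $Y_1,\dots,Y_m$.

Set $W=0$ and $y=1$. For $k=1,\dots,m$:

1. Set $z=\tau\sqrt y$, $\ \alpha=L\sqrt{z(2-z)}$, $\ \gamma=y/(\alpha^2-y+1)$ and $\delta=2L^2z\gamma^2\lambda_k$.
2. Set $G=\alpha^2-W^2$, $\ \Delta=(\ell_k+W)(u_k-W)$ and $\delta_0=\gamma^2G/\Delta$.
3. Draw $Y_k$ with mean $W$, and set $W'=W-\gamma G(Y_k-W)/\Delta$.
4. With probability $(\delta-\delta_0)/(1-\delta_0)$, draw the new $W$ from $\{-\alpha,\alpha\}$ with mean $W'$. Otherwise set $W=W'$.
5. Replace $y$ by $y+\delta(\alpha^2-y+1)$.

---

We first verify the moments, and then show that all the draws are possible.

**Theorem 2.5.** *If every step of Algorithm 1 is well defined, its output is a solution.*

*Proof.* Let $W_k$ and $y_k$ be the values after round $k$. The quantities $y,\alpha,\gamma,\delta$ are not random. The sequence $(W_k)$ is a martingale starting at 0, so $EY_k=0$.

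Assume inductively that $y_{k-1}=1+EW_{k-1}^2$. Then $EG=\alpha^2-y_{k-1}+1$. Given the past, $Y_k$ has variance $\Delta$ and $W'$ has variance $\delta_0G$. Hence $\alpha^2-W'^2$ has conditional mean $(1-\delta_0)G$, and $\alpha^2-W_k^2$ has conditional mean $(1-\delta)G$. It follows that $EW_k^2=EW_{k-1}^2+\delta EG=y_k-1$. Moreover,
$$
EY_kW_k=EY_kW'=EW_{k-1}^2-\gamma EG=-1.
$$
For $j>k$, the martingale property gives $EY_kY_j=EY_kW_{j-1}=EY_kW_k=-1$. ∎

**Theorem 2.6.** *Every step of Algorithm 1 is well defined if*
$$
\Lambda+2\tau+5\tau^2\le1. \tag{3}
$$

*Proof.* Let $F(x)=(\sqrt x-\tau)^2$. We show by induction that round $k$ starts with $|W|\le\alpha$ and
$$
F(1/y)\ge(1-\tau)^2-\sum_{j<k}\lambda_j. \tag{4}
$$
Both statements hold for $k=1$. By (3), the right side of (4) is at least $6\tau^2$. Thus $z\le1/(1+\sqrt6)$ and $(1-z)^2\ge1/2$, which gives $\alpha\le L(1-z)$. Since $\alpha^2-y=2L^2z(1-z)$, we also have $0<\gamma\le z/\{2(1-z)\}$.

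Step 3 is possible because $|W|<L$. Next,
$$
\Delta\ge\frac{1-|W|/L}{\lambda_k},\qquad 2L^2z\Big(1-\frac{|W|}L\Big)-G=(Lz-|W|)^2\ge0.
$$
Therefore $0\le\delta_0\le\delta$. Also $\delta\le z^3<1$, because $L^2\lambda_k\le1$.

If $Y_k=u_k$, then $W'=W-(\alpha+W)\gamma(\alpha-W)/(\ell_k+W)$. Since $\alpha(1+2\gamma)\le\alpha/(1-z)\le L$, we have
$$
\gamma(\alpha-W)\le2\alpha\gamma\le L-\alpha\le\ell_k+W.
$$
Hence $-\alpha\le W'\le W$. The case $Y_k=-\ell_k$ is symmetric, so step 4 is possible.

Finally, step 5 increases $y$ by
$$
\frac{2L^2z\lambda_ky^2}{\alpha^2-y+1}\le\frac{\lambda_ky^2}{1-z},
$$
so it decreases $1/y$ by at most $\lambda_k/(1-z)$. The function $F$ is convex and $F'(1/y)=1-z$. Thus $F(1/y)$ decreases by at most $\lambda_k$, which preserves (4). As $y$ increases, so does $\alpha$, which preserves $|W|\le\alpha$. ∎

For the exchangeable structure, condition (3) is
$$
1/t\ge\big(\sqrt{\bar\kappa}+\sqrt{m+6\bar\kappa}\big)^2. \tag{5}
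$$

### 2.4 Rare outcomes and the Prentice constraints

At the Prentice bound, some pair of outcomes must exclude each other, which (3) does not allow. We therefore generate the variables with small endpoints first, from a law under which at most two rare values occur. Laws with at most two ones also appear in Wong and Ben Chaouch (2026). Their role here is to keep the predictor of Lemma 2.3 bounded. Put $\bar\tau=\max\{1,\tau\}$.

---

**Algorithm 2.** Generation up to the Prentice bound.

**Input:** An instance. **Output:** A solution.

1. Set $I=\{j:e_j\le6\bar\tau\}$ and $b_i=\sum_{j\in I\setminus\{i\}}\pi_{ij}$.
2. Select at most one $i\in I$, taking $i$ with probability $\pi_i-b_i/2$.
3. If $i$ was selected, select at most one further $j\in I$, taking $j$ with probability $\pi_{ij}/(2\pi_i-b_i)$.
4. Within $I$, give the rare value to exactly the selected variables.
5. Generate the other variables by Lemma 2.3, using Algorithm 1 on the reduced instance.

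---

**Theorem 2.7.** *If the Prentice constraints hold and $42\bar\tau^2\Lambda\le1$, Algorithm 2 is well defined and returns a solution.*

*Proof.* Steps 2 and 3 select $\{i,j\}$ with probability $\pi_{ij}$ and $\{i\}$ with probability $\pi_i-b_i$. So (2) holds on $I$, and the output is a solution provided the steps are possible.

The Prentice constraints give $\pi_{ij}\ge0$. Since $g_j\le e_j\lambda_j$, for $i,j\in I$ we have
$$
\pi_j\le36\bar\tau^2\lambda_j,\qquad \pi_{ij}/\pi_i\le e_j\lambda_j(e_j+1/e_i)\le42\bar\tau^2\lambda_j.
$$
Thus $\sum_{I}\pi_j\le1$ and $b_i\le\pi_i$, as steps 2 and 3 require.

A rare value has $\lambda_j|Y_j|=1/e_j\le\bar\tau$, and any other value in $I$ has $\lambda_j|Y_j|\le6\bar\tau\lambda_j$. As $H\le\Lambda\le1/42$,
$$
|W|\le\frac{42}{41}\Big(2+\frac17\Big)\bar\tau<2.2\,\bar\tau.
$$
Endpoints outside $I$ exceed $6\bar\tau$, and the reduction multiplies them by at least $(1-2.2/6)\sqrt{41/42}>5/8$. The reduced instance therefore has $\tau\le4/15$ and $\Lambda\le(8/5)^2/42$. These values satisfy (3). ∎

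**Proof of Theorem 2.1(a).** At $t=1/\kappa$ we have $\bar\tau^2=\bar\kappa/\kappa$ and $\Lambda=m/\kappa$. The first assertion follows from Theorem 2.7 and (1).

For the second, let $1/t\ge\max\{\kappa+9,50m\}$, so that $t\le0.01$. All products $\ell_i\ell_j$ and $u_iu_j$ are at least $1/(t\kappa)$. Hence at most two variables have $e_j<(t\kappa)^{-1/2}$.

While the smallest endpoint is below 1, peel the variable that has it. The first peeling has $\beta=t$, and a second has $\beta\le t/(1-2t)^2\le1.05t$. Together they multiply the endpoints by at least $\phi=(1-2t)(1-2.1t)$, and
$$
\phi^2\ge1-8.2t\ge t\kappa.
$$
So the Prentice constraints persist, and only the two variables just identified can have an endpoint below 1. After at most two peelings, $\tau\le1$ and $\Lambda\le mt/\phi^2<1/42$. Theorem 2.7 then applies. ∎

### 2.5 The sharp range in high dimension

Let all $p_j$ lie in $[p_0,1-p_0]$. Put
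$$
v=p_0(1-p_0),\qquad n=\lceil64/v\rceil,\qquad D=1/t-(m-1).
$$
Constants in this subsection depend only on $p_0$. Note that $\sqrt v\le a_j\le1/\sqrt v$ and $\sigma_j\geq\sqrt v$.

To reach $D\approx1/(4v)$, the variance of $\sum_jZ_j$ must be as small as the error from rounding a single count. We form blocks of nearly equal probabilities and let each block cancel the deviation of the preceding one. Only the last deviation survives. A random order of the blocks then makes all pairwise correlations equal. We begin with a single block.

**Lemma 2.8.** *Consider $n$ variables whose probabilities differ by $O(1/m)$. There is a constant $C_0$ such that the following holds for large $m$. If $|w|\le\sqrt v/2$ and $1/(4v)+C_0/m\le\gamma\le n$, one can generate their $Z_j$ with common mean $w$ and equal pairwise covariances so that $R=\sum_j(Z_j-w)$ satisfies*
$$
\operatorname{Var}R=\gamma,\qquad |R|\le n\sqrt v/4.
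$$

*Proof.* The required success probabilities are $P_j=p_j+\sigma_jw\in[\sigma_j^2/2,1-\sigma_j^2/2]$. Write $P$ and $\sigma$ for the values of the first variable, and set
$$
\mu=\min_j\min\Big\{\frac{P_j}{\sigma_jP},\frac{1-P_j}{\sigma_j(1-P)}\Big\},\qquad Q=\sum_j\frac{P_j(1-P_j)}{\sigma_j^2},\qquad \zeta=nP(1-P)+\frac{\gamma-Q}{\mu^2}.
$$
Then $\mu=1/\sigma+O(1/m)$ and $\zeta=\gamma\sigma^2+O(1/m)$, uniformly for $0\le\gamma\le n$. Choose $C_0$ so that $\zeta\ge1/4$.

Take $x=nP\pm\sqrt{\zeta-1/4}$ with a fair sign, and write $x=k+r$ with $k$ an integer and $|r|\le1/2$. Let $T$ equal $k\pm1$ with probabilities $(r\pm1/2)^2/2$, and $k$ otherwise. These quadratic B-spline weights give conditional mean $x$ and conditional variance $1/4$. Thus $ET=nP$ and $\operatorname{Var}T=\zeta$. Since $\sigma\sqrt n\ge8$,
$$
|T-nP|\le\sigma\sqrt n+2\le n\sigma^2/2,
$$
so $0\le T\le n$. Let $B_1,\dots,B_n$ indicate a uniformly chosen subset of size $T$. Their common covariance is $\{\zeta-nP(1-P)\}/\{n(n-1)\}$.

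We obtain $X$ from $B$ by flipping at most two entries. Put
$$
h_j(0)=P_j-\mu\sigma_jP,\qquad h_j(1)=1-P_j-\mu\sigma_j(1-P).
$$
Both numbers are non-negative and $O(1/m)$. With probability $n/\{2(n-1)\}$ activate a uniformly chosen pair, and otherwise activate nothing. The activations are pairwise independent, each with probability $1/(n-1)$. Flip each active entry independently with probability $(n-1)h_j(B_j)$.

Given $B$, the $Z_j$ are then pairwise independent with means $w+\mu(B_j-P)$. So $EZ_j=w$, every covariance equals $(\gamma-Q)/\{n(n-1)\}$, and $\operatorname{Var}R=\gamma$. Finally,
$$
|R|\le\frac{|T-nP|+2}{\sigma}+O(1/m)\le\sqrt n+\frac4{\sqrt v}+O(1/m)\le\frac{n\sqrt v}4. \qquad ∎
$$

---

**Algorithm 3.** Generation near the positive semidefinite bound.

**Input:** $\boldsymbol p\in[p_0,1-p_0]^m$ and $t$. **Output:** $Z_1,\dots,Z_m$.

1. Cut $[0,1]$ into $\lfloor vm/(5n)\rfloor$ equal intervals. Among the variables whose probabilities share an interval, form as many blocks of size $n$ as possible. Let there be $K$ blocks, and put $M=Kn$. This leaves $h=m-M\le vm/5$ variables.
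2. Draw the leftover variables in turn. If the first $i$ have sum $S_i$, give the next one mean $-S_i/(m+D-i)$. Set $w_0=-S_h/(M+D)$.
3. Set $\psi=(1+t)M/(M+D)$, $\ \gamma_1=\dots=\gamma_{K-1}=n\psi/2$, $\ \gamma_K=D\psi$, and $\gamma_0=R_0=0$.
4. Order the blocks uniformly at random. For $k=1,\dots,K$, generate the $k$th block by Lemma 2.8 with $w_k=w_0-R_{k-1}/n$ and $\gamma_k$. Call its deviation $R_k$.

---

**Theorem 2.9.** *If $D>0$ and every step of Algorithm 3 is well defined, the output has marginal probabilities $\boldsymbol p$ and common correlation $-t$.*

*Proof.* For a set of $i$ variables, Lemma 2.3 has $H=i/(m+D)$ and $\sqrt t\,W=-S_i/(m+D-i)$. By induction, the leftover variables have the required moments and satisfy $EZ_iw_0=-t$. Also
$$
V:=Ew_0^2=\frac{th}{M+D}=\frac\psi M-t.
$$

Condition on the order of the blocks. The $R_k$ are martingale differences with variances $\gamma_k$. Thus $Ew_k=0$, and all marginal probabilities are correct. A leftover variable and a variable in block $k$ have mixed moment $EZ_iw_k=EZ_iw_0=-t$.

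For $i$ in block $k$, the expected conditional variance of $Z_i$ is $1-Ew_k^2$, where $Ew_k^2=V+\gamma_{k-1}/n^2$. The expected conditional covariance of two members of the block is therefore $(\gamma_k-n+nEw_k^2)/\{n(n-1)\}$. This gives $EZ_iR_k=\gamma_k/n$. Since also $EZ_iw_0=V$,
$$
EZ_iZ_j=\begin{cases}\dfrac{n^2V-n+\gamma_{k-1}+\gamma_k}{n(n-1)},& j\ne i\text{ in block }k,\\[2mm] V-\gamma_k/n^2,& j\text{ in block }k+1,\\ V,& j\text{ in a later block.}\end{cases}
$$

Now average over the order. Two given blocks are adjacent with probability $2/K$, so a pair from different blocks has mixed moment $V-\psi/M=-t$. The average of $\gamma_{k-1}+\gamma_k$ over $k$ is
$$
\frac{(M-n+D)\psi}K=n(1+t)-\frac{n^2\psi}M.
$$
A pair from the same block therefore has mixed moment $(-n^2t+nt)/\{n(n-1)\}=-t$. ∎

**Proof of Theorem 2.1(b).** Take $D=1/(4v)+C/m$ with $C=C_0+1/(2v^2)$, and let $m$ be large. The means in step 2, and $w_0$, have absolute value at most $h/\{\sqrt v(m-h)\}\le\sqrt v/4$. By induction, Lemma 2.8 keeps $|w_k|\le\sqrt v/2$.

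Since $\psi\to1$, the variances $n\psi/2$ are admissible in that lemma, and $\gamma_K\le n$. Using $D\le1/(2v)$ and $M\ge m/2$, we also get
$$
\gamma_K\ge D-\frac{D^2}M\ge\frac1{4v}+\frac{C_0}m.
$$
Algorithm 3 is thus well defined, which proves the upper bound.

For the lower bound, take all probabilities equal to some $p\in[p_0,p_0+1/m]$ for which $mp-1/2$ is an integer. The integer $\sum_jX_j$ then has variance at least $1/4$. So any feasible $t$ satisfies $mp(1-p)\{1-(m-1)t\}\ge1/4$, and
$$
\frac1t\ge(m-1)\Big(1+\frac1{4mp(1-p)}\Big)=m-1+\frac1{4v}-O(1/m). \qquad ∎
$$

### 2.6 General marginal probabilities

When $m$ and $\kappa$ are comparable, (1) can be wrong by a constant factor (Section 3.1). We handle this case by rounding the variables into a few types and solving a linear program over their counts. This device is standard in approximation schemes (Fernandez de la Vega and Lueker 1981). The main work is to keep the moments exact while making the size of the program independent of $m$.

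A *type* is a set of variables with identical endpoints. Let type $k$ have $n_k$ members, of which $N_k$ take the rare value. Given the counts, place the rare values uniformly and independently within the types. The probabilities in (2) are then
$$
\frac{EN_k}{n_k},\qquad \frac{EN_k(N_k-1)}{n_k(n_k-1)},\qquad \frac{EN_kN_l}{n_kn_l}. \tag{6}
$$
Thus (2) becomes a linear system for the law of the counts. It prescribes their means $\mu_k$ and their covariance matrix.

We may assume that $\varepsilon$ is below a small absolute constant. In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$, uniformly in the input. Put
$$
\omega=(1+\varepsilon)^{1/8},\qquad \eta=\varepsilon^3,\qquad B=\varepsilon^{-11}.
$$
Call $t$ *small* if $t\le\varepsilon^{34}$. Let $U=\varepsilon^{-15}$ if $t$ is small, and $U=\infty$ otherwise.

---

**Algorithm 4.** Generation for arbitrary marginal probabilities.

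**Input:** $\boldsymbol p$, $t$ and $\varepsilon$. **Output:** A solution, or the report that $(1+\varepsilon)t>t^*$.

0. If $(1+\varepsilon)t\max\{m-1,\kappa\}>1$, report and stop.
1. Form the *rounded instance* as follows. Call $j$ *exceptional* if $e_j<\omega$ and *regular* if $e_j>U$, and divide the endpoints of these variables by $\omega$. For every other $j$, set $i=\lfloor\log_\omega e_j\rfloor$ and replace $(e_j,f_j)$ by $(\omega^{i-2},\omega^{-i-2}/t)$. Variables with the same $i$ and $s_j$ form a type.
2. If $t$ is not small, make each exceptional variable its own type, keep all types, and allow all count vectors. If $t$ is small, keep only the types with $\mu_k\ge\eta$, and allow only count vectors with $|N_k-\mu_k|\le B\sqrt{\mu_k}$ for all $k$.
3. Find a law on the allowed count vectors for which (6) agrees with (2) in the rounded instance. If there is none, report and stop.
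4. If $t$ is small, peel from the original instance the exceptional variables, smaller $e_j$ first, and then the members of the discarded types. If a rare value occurs, finish as in Lemma 2.4.
5. Generate the kept types from the law in step 3. Add the regular variables of the rounded instance by Lemma 2.3 and Algorithm 1. Use Lemma 2.2 to obtain a solution of the instance left by step 4.

---

Each rounded endpoint is between $\omega^{-3}$ and $\omega^{-1}$ times the original one. Since $e_j\le t^{-1/2}$, every variable in a type has $e_j\le\varepsilon^{-17}$. The number of types is therefore $d=O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Theorem 2.10.** *If Algorithm 4 makes no report, it is well defined and returns a solution.*

*Proof.* After step 0, all products $\ell_i\ell_j$ and $u_iu_j$ are at least $\omega^8$. In particular, at most two variables are exceptional. If $t$ is not small, the claim follows from (6) and Lemma 2.2. Assume now that $t$ is small.

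*Step 4.* In the original instance, the parameter $\beta$ of Lemma 2.4 is at most $\omega^2t$ for an exceptional variable. For a member of type $k$ it is $e_j/f_j\le2\omega^2\mu_k/n_k$. Its sum over all peeled variables is at most $2\omega^2(t+d\eta)=o(\varepsilon)$.

As long as all endpoints stay within a factor $\omega$ of their original values, the Prentice constraints hold and non-exceptional endpoints are at least 1. Each $\beta$ is then at most $\omega^2$ times its original value. So Lemma 2.4 applies in the stated order, and the accumulated factors are $1+o(\varepsilon)$. By induction, the endpoints do stay within a factor $\omega$. They therefore remain at least as large as the rounded endpoints, as Lemma 2.2 requires.

*Step 5.* The rounded instance has
$$
\Lambda\le\omega^4mt\le\omega^4(\omega^{-8}+t)\le\omega^{-3}.
$$
Let $I$ be the union of the kept types. Then $H\le\Lambda$, so $1/(1-H)=O(1/\varepsilon)$. A type with rounded parameters $e,f,\lambda$ has $\mu_k\le n_ke^2\lambda\le e^2$, and hence
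$$
\Big|\sum_{j\text{ in type }k}\lambda Y_j\Big|=\lambda(e+f)|N_k-\mu_k|\le\frac{2B\sqrt{\mu_k}}e\le2B.
$$
Thus $|W|=O(Bd/\varepsilon)=o(\varepsilon U)$. Regular endpoints are at least $U/\omega$. The reduced instance therefore has $\tau'=O(\varepsilon^{-1/2}/U)=o(\varepsilon)$ and
$$
\Lambda'\le(1+o(\varepsilon))\frac{\Lambda-H}{1-H}\le\omega^{-3}+o(\varepsilon).
$$
It satisfies (3), so Algorithm 1 applies. ∎

**Theorem 2.11.** *If $(1+\varepsilon)t\le t^*$, Algorithm 4 makes no report.*

*Proof.* Step 0 is passed by (1). The original instance with endpoints divided by $\omega^4$ has a solution. By Lemma 2.2 and rescaling, there are centered variables with the rounded endpoints and all mixed moments equal to $-\omega^2$.

Let $\mathcal P$ be the law of their counts on the kept types, and let $\mathcal P_0$ be the law of these counts under independence. With $\epsilon_1=1-\omega^{-2}$, the mixture $(1-\epsilon_1)\mathcal P+\epsilon_1\mathcal P_0$ has the moments required in step 3. This finishes the proof unless $t$ is small. In that case we must reproduce these moments on the allowed count vectors. Note that $\mu_k\ge\eta$ and $\mu_k/n_k\le U^2t\le\eta/8$.

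*Truncation.* Put $x_k=(N_k-\mu_k)/\sqrt{\mu_k}$. Under $\mathcal P$, covariances within a type are negative, so $E\|x\|^2\le d$. Let $b=B/2$ and $\theta=\min\{1,b/\|x\|\}$. Define a measure $\mathcal Q$ by moving each outcome $N$ to $\mu+\theta(N-\mu)$ and multiplying its mass by $\theta^{-2}$. Then round the coordinates independently and without bias to adjacent integers.

The measure $\mathcal Q$ is supported on allowed vectors, since $b+\eta^{-1/2}\le B$. The moved outcomes receive total mass at most $d/b^2$. Compared with $\mathcal P$:

- the total mass changes by at most $d/b^2$;
- each first moment of $x$ changes by at most $E\|x\|^2/b\le d/b$;
- the mixed second moments of $x$ do not change;
- each moment of $x_k^2$ changes only through rounding, by at most $d/(4\eta b^2)$.

*Correction.* We seek a measure $\mathcal Q_0$ on allowed vectors such that $(1-\epsilon_1)\mathcal Q+\epsilon_1\mathcal Q_0$ has mass 1 and the required moments. This prescribes the mass of $\mathcal Q_0$ and its first two moments in $x$. They differ from those of $\mathcal P_0$ by $O(\xi)$, where
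$$
\xi=\frac d{B\varepsilon}=O(\varepsilon^9\log(1/\varepsilon)).
$$
After normalizing the mass, we need counts with prescribed means $\mu_k'=\mu_k(1+o(\eta))$, variances $\mu_k'(1-\mu_k/n_k+o(\eta))$ and correlations $r_{kl}=O(\xi)$.

Consider two laws with mean $\mu_k'$. The law on the integers adjacent to $\mu_k'$ has variance at most
$$
\mu_k'(1-\min\{\mu_k',1/2\})\le\mu_k'(1-\eta/2).
$$
The law on the two integers
$$
\max\{0,\lfloor\mu_k'-2\sqrt{\mu_k'}\rfloor\}\quad\text{and}\quad\lceil\mu_k'+2\sqrt{\mu_k'}+2\rceil
$$
has variance at least $2\mu_k'$. The larger integer is at most $2\mu_k'+4\le8\mu_k/\eta\le n_k$. A mixture of these two laws thus has the prescribed variance and takes only allowed values. Its standardized variable $z_k$ is bounded by $O(\eta^{-1/2})$.

Take the product of these marginal laws and multiply it by $1+\sum_{k<l}r_{kl}z_kz_l$, as in a second-order Bahadur expansion (Bahadur 1959). This factor is positive because $d^2\xi/\eta=o(1)$. It preserves the marginals and produces the correlations $r_{kl}$. Restoring the mass gives $\mathcal Q_0$, so step 3 has a solution. ∎

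Theorems 2.10 and 2.11 prove Theorem 2.1(c), apart from the running time.

## 3 Performance

The comparisons in this section are analytical and involve no simulation.

### 3.1 Effectiveness

All four algorithms have exact moments, so we compare methods by the range they cover. Let the probabilities lie in a fixed interval $[p_0,1-p_0]$. By (1) and Theorem 2.1(b), $(m-1)t^*\to1$.

In the conditional linear family, the last conditional mean is $-S_{m-1}/(1/t-m+2)$. It is admissible for every history only if
$$
1/t-m+2\ge\max\Big\{a_m^{-1}\sum_{j<m}a_j^{-1},\ a_m\sum_{j<m}a_j\Big\}\ge m-1,
$$
where the last step uses the Cauchy–Schwarz inequality. Under this usual requirement, the family covers asymptotically at most half of the negative range.

For dichotomized normal variables, let $\varphi_j$ be the normal density at the $j$th threshold. The latent correlations must be $-(1+o(1))t\sigma_i\sigma_j/(\varphi_i\varphi_j)$. Since $\varphi_j^2/\sigma_j^2\le2/\pi$, the variance of the latent sum is non-negative only if $(m-1)t\le2/\pi+o(1)$.

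Table 1 shows the coverage that Algorithm 1 alone guarantees.

**Table 1.** Lower bounds, from (1) and (5), on the fraction of the negative range covered by Algorithm 1.

| Probabilities | $m=10^2$ | $m=10^3$ | $m=10^4$ | $m=10^6$ |
|---|---|---|---|---|
| in $[0.2,0.8]$ | 0.57 | 0.86 | 0.95 | 0.99 |
| in $[0.05,0.95]$ | 0.27 | 0.70 | 0.90 | 0.99 |

Two examples show that the restrictions (1) do not describe the range in general. First, let all $p_j=3/(2m)$. Then $\kappa\sim2m/3$, while the integrality argument of Section 2.5 gives $1/t^*\ge(6/5-o(1))m$.

Second, let $a_1=1/\kappa$, $a_2=\kappa$ and $a_j=1$ for $3\le j\le m$. Then $P(X_1=X_2=X_3)=\sigma_1^2-t(\sigma_1^2+\sigma_1)$, which forces $1/t^*\ge\kappa+1+1/\kappa$. So an additive constant is needed in the second assertion of Theorem 2.1(a), however large $\kappa$ is.

### 3.2 Computational efficiency

Algorithm 1 uses a bounded number of operations per variable. In Algorithm 2, all the $b_i$ follow from the two sums $\sum_Ig_je_j$ and $\sum_Ig_js_j$. A sequence of peelings acts on the remaining variables through one common shift and scale, so each peeling has constant cost. Algorithm 3 needs one assignment of variables to intervals, one random permutation and $O(n)$ operations per block. These generators therefore run in time $O(m)$.

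In Algorithm 4, every allowed count is bounded by a fixed power of $1/\varepsilon$. For small $t$ this follows from $\mu_k\le U^2$, and otherwise from $m\le1+\varepsilon^{-34}$. The linear program thus has $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ unknowns and $O(d^2)$ equations. Its coefficients can be taken to be the integers $1$, $N_k$ and $N_kN_l$.

A linear program with an integer constraint matrix can be solved in a number of arithmetic operations polynomial in the size of that matrix, whatever the right-hand side (Tardos 1986; Vavasis and Ye 1996). This gives the running time in Theorem 2.1(c). The program is solved only once when many vectors are generated.

## 4 Discussion and conclusions

Together with the theorem of Jiang et al. (2020), our results give exact linear-time generation for the exchangeable structure with any marginal probabilities. Only an arbitrarily small prescribed fraction of the negative range is left out. Under the condition of Theorem 2.1(a), nothing is left out. Theorem 2.1(b) shows that, up to $O(1/m)$ in $1/t^*$, the worst case over unequal probabilities is no worse than the worst case over equal ones.

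The constructions differ from those for $\rho\ge0$ for a structural reason. Variables that are conditionally independent given one binary variable have covariances of the form $c_ic_j$, and three such covariances cannot all be negative. Our generators instead pass information from earlier variables to later ones, while keeping that information bounded.

Some limitations remain. Algorithms 1 and 2 have moderate explicit constants, but Algorithm 3 needs large $m$. The dependence of Algorithm 4 on $\varepsilon$ makes it mainly of theoretical interest. We do not know whether this dependence can be made polynomial, or whether $t^*$ can be computed exactly in polynomial time. The feasible range of the $K$-dependent structure, also left open by Jiang et al., is not addressed here.
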